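\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}

\def \bE {\mathbb{E}}
\def \bP {\mathbb{P}}
\def \bR {\mathbb{R}}
\def \bB {\mathbb{B}}
\def \mF {\mathcal{F}}
\def \mN {\mathcal{N}}
\def \conv {\operatorname{conv}}
\def \dist {\operatorname{dist}}
\def \ud {\underline{d}}
\def \GoalVio {\textbf{GoalVio}}
\def \Reward {\textbf{Reward}}

\begin{document}
\title{Online Nonconvex Decision Making\\ up to the Critical Oracle Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Decision Making up to the Critical Oracle Error}
\institute{}
\maketitle

\begin{abstract}
We consider online decisions over nonconvex local sets that are coupled by a convex long-term constraint in $\bR^m$ and accessed through one call per period to a $(\delta_+,\delta_\times)$-approximate oracle. Chen, G\"unl\"uk, Lodi and Wang obtain $O(\sqrt T)$ violation and random-order regret $\delta_+T+O(\delta_\times T+\sqrt T)$ when $\delta_\times$ is bounded away from the feasibility slack $\ud$. Their constants diverge as $\delta_\times$ approaches $\ud$. We give a horizon-free algorithm whose violation is at most $[\delta_\times-\ud]_+T+O(\sqrt{mT})$ in every arrival order. For all $0\le\delta_\times\le\ud$, its expected reward in random order is at least $z_\times-\delta_+T-O(\sqrt{mT})$. Here $z_\times$ is the relaxed offline value under the worst translation of the goal set by $\delta_\times$, and is at least a $1-\delta_\times/\ud$ fraction of the offline optimum. The bounds hold in every norm, have no logarithmic factors, and have constants independent of $\ud$ and $\delta_\times$. We prove lower bounds matching both terms of the violation bound and the linear terms of the reward bound. If slack is available only in aggregate, the same benchmark is attainable with violation of order $\sqrt{T\log T}$, and the logarithm is then necessary.
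\end{abstract}

\section{Introduction}\label{sec:intro}
A platform that displays assortments or dispatches tasks must answer each request at once, while honoring commitments on exposure, workload or spending that are checked only over a long period. The standard approach attaches prices to these commitments and solves one priced problem per request \cite{AD,BLM}. That problem is often combinatorial and can only be solved approximately. It is then important to know how much inaccuracy the commitments can absorb, and what the inaccuracy costs in reward.

We work in the model of Chen, G\"unl\"uk, Lodi and Wang \cite{CGLW}. At time $t=1,\ldots,T$, a compact and possibly nonconvex set $\Omega_t$ arrives, and a decision $(r_t,x_t,y_t)\in\Omega_t$ is made irrevocably. Its components are a reward $r_t$, auxiliary variables $x_t$, and an impact $y_t\in\bR^m$. The average impact should lie in a closed convex goal set $\Psi$. In hindsight, the problem is
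\begin{equation}\label{offline}
z^*=\max\Big\{\sum_{t=1}^T r_t:\ (r_t,x_t,y_t)\in\Omega_t\ \ \forall t,\quad \sum_{t=1}^T y_t\in T\Psi\Big\}.
\end{equation}
An oracle solves the local problem with price $p$ up to an error $\delta_++\delta_\times\|p\|_*$, and a slack parameter $\ud$ measures how far inside $\Psi$ each period can place its impact.

The main theorem of \cite{CGLW} assumes $\ud-\delta_\times=\Omega(1)$ and gives expected reward $z_R-\delta_+T-O(\delta_\times T)-O_{\|\cdot\|,m}(\sqrt T)$ in random order, where $z_R\ge z^*$ is the convexified offline value. The accompanying violation is $O(\sqrt T)$. The proofs rest on a price bound that is at least $d_r/(\ud-\delta_\times)$, where $d_r$ bounds the rewards. The resulting $O(\delta_\times T)$ term therefore exceeds $z_R$ as soon as $\delta_\times\ge\ud/2$. The critical case $\delta_\times=\ud$ is left open, and it includes exact oracles for problems without strict feasibility.

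We remove the gap assumption and identify the correct linear terms. A single algorithm, which knows none of $T$, $\ud$, $\delta_+$ and $\delta_\times$, achieves
\begin{align*}
\text{violation}&\le[\delta_\times-\ud]_+T+O(\sqrt{mT})&&\text{in every order,}\\
\bE[\text{reward}]&\ge z_\times-\delta_+T-O(\sqrt{mT})&&\text{in random order, if }\delta_\times\le\ud,
\end{align*}
for a benchmark $z_\times\ge(1-\delta_\times/\ud)z_R$ (Theorems~\ref{thm:vio} and~\ref{thm:main}). Propositions~\ref{prop:vio} and~\ref{prop:reward} give the corresponding lower bounds. Theorem~\ref{thm:agg} treats the weaker assumption that slack exists only on average over the horizon.

\section{Problem Setting and Related Work}\label{sec:prob}
\subsection{Performance Metrics}
Fix a norm $\|\cdot\|$ on $\bR^m$ with unit ball $\bB$ and dual norm $\|\cdot\|_*$. As in \cite{CGLW}, the long-term constraint is soft, and an algorithm is judged by
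\[
\Reward:=\sum_{t=1}^Tr_t,\qquad \GoalVio:=\dist_{\|\cdot\|}\Big(\sum_{t=1}^Ty_t,\,T\Psi\Big).
\]
We write $[s]_+=\max\{s,0\}$ and use the convention $0/0=0$. In our formal statements and proofs, $O(\cdot)$ hides universal constants only.

\subsection{Problem Setting}
\paragraph{Goal set.} We allow the same unbounded goal sets as \cite{CGLW}.
\begin{assumption}\label{as:goal}
$\Psi=Q+C$, where $Q$ is nonempty, compact and convex, and $C\ne\bR^m$ is a closed convex cone.
\end{assumption}
The support function $h$ of $\Psi$ equals $\max_{v\in Q}\langle p,v\rangle$ on the polar cone $C^\circ$ and is infinite elsewhere.

\paragraph{Regularity assumptions.} The slack below may be arbitrarily small or zero.
\begin{assumption}\label{as:reg}
There are $d_r,d_y>0$ and $\ud\ge0$ such that, for every $t$:
\begin{enumerate}
\item \textit{Boundedness.} All $(r,x,y)\in\Omega_t$ and $v\in Q$ satisfy $0\le r\le d_r$ and $\|y-v\|\le d_y$.
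\item \textit{Local feasibility.} Some $(\tilde r_t,\tilde x_t,\tilde y_t)\in\conv(\Omega_t)$ satisfies $\tilde y_t+\ud\,\bB\subseteq\Psi$.
\end{enumerate}
\end{assumption}
The \emph{aggregate slack} $\bar d$ is the largest $d\ge0$ such that $T^{-1}\sum_t\tilde y_t+d\,\bB\subseteq\Psi$ for some choice of points $(\tilde r_t,\tilde x_t,\tilde y_t)\in\conv(\Omega_t)$. By convexity, $\bar d\ge\ud$.

\paragraph{Approximate oracles.} Local sets are accessed as follows.
\begin{assumption}\label{as:oracle}
There are $\delta_+,\delta_\times\ge0$ such that, at time $t$, one call $O_t(p_t;\Omega_t)$ with any $p_t\in C^\circ$ returns $(r_t,x_t,y_t)\in\Omega_t$ with
\[
r_t-\langle p_t,y_t\rangle\ \ge\ \max_{(r,x,y)\in\Omega_t}\{r-\langle p_t,y\rangle\}-\delta_+-\delta_\times\|p_t\|_*.
\]
\end{assumption}
The answer may be random and may depend on the past. In the random permutation model, it does not depend on the order of future arrivals.

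\paragraph{Reference function.} Let $\Theta:=\{\theta\in C^\circ:\|\theta\|_*\le1\}$.
\begin{assumption}\label{as:ref}
$\Phi:\Theta\to[0,\Gamma^2]$ is continuous and $1$-strongly convex with respect to $\|\cdot\|_*$, where $\Gamma>0$.
\end{assumption}
One can always take $\Gamma=\sqrt m$. Indeed, John's theorem \cite{John} gives a Euclidean norm with $\|\theta\|_*\le|\theta|\le\sqrt m\|\theta\|_*$, and $\Phi=|\cdot|^2/2$ qualifies. For the $L$-smooth reference function of \cite{CGLW}, the Bregman divergence from the origin gives $\Gamma=\sqrt L$.

\subsection{Related Work}
Random-order allocation was first developed for packing constraints \cite{DH,KRTV,GM}. Agrawal and Devanur \cite{AD} treat convex goal sets, using an estimate of the sensitivity of the offline value to the constraint. Balseiro, Lu and Mirrokni \cite{BLM} analyze dual mirror descent for packing with nonconvex local decisions, and discuss additive and multiplicative errors in the subproblem. Garber and Massalha \cite{GaMa} study approximation algorithms in Blackwell approachability.

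For general linear constraints and exact local optimization, Chiefari et al.\ \cite{CSCM} obtain $\widetilde O(\sqrt T)$ regret under i.i.d.\ input and a ratio $\rho/(1+\rho)$ under adversarial input, where $\rho$ is the Slater parameter. They enforce budgets exactly, and their violation bound for the other constraints is of order $\rho^{-1}\sqrt{T\log T}$. Feng, Padmanabhan and Wang \cite{FPW} need no slack for a single return-on-spend constraint. With i.i.d.\ input and exact responses, they prove $O(\sqrt T)$ regret and $2\sqrt T\log T$ violation, and remark that the logarithm might be removable. Exponential multipliers also give $O(\sqrt T\log T)$ violation without Slater's condition in online convex optimization, for adversarial \cite{SV} and stochastic \cite{YLL} constraints.

Several of our tools come from this literature. Bounding a distance by the regret of a linear learner follows \cite{ABH,AD}. Learning a direction and a magnitude separately is due to Cutkosky and Orabona \cite{CO}. From \cite{FPW} we take the observation that a one-sided bound on the priced violation controls the second-order term of an exponential update. Our resets resemble the practice of setting capital aside at record levels in game-theoretic probability \cite{Dawid}. What we add is a schedule of price levels with summable violation, whose accumulated gains pay for the bias of random order. This yields bounds free of both logarithms and Slater parameters, against a benchmark that is tight for approximate oracles.

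\section{A Primal-Dual Framework}\label{sec:alg}
\subsection{Convexification and a Dual Interpretation}
For $u\in\bR^m$, convexify \eqref{offline} and displace every impact by $u$:
\[
z_R(u):=\max\Big\{\sum_{t=1}^T r_t:\ (r_t,x_t,y_t)\in\conv(\Omega_t)\ \ \forall t,\quad \sum_{t=1}^T (y_t+u)\in T\Psi\Big\}.
\]
The usual relaxation is $z_R:=z_R(0)\ge z^*$. For $p\in C^\circ$, define
\[
L(p;\Omega):=h(p)+\max_{(r,x,y)\in\Omega}\{r-\langle p,y\rangle\},\qquad \psi(p;\Omega):=L(p;\Omega)-\delta_\times\|p\|_*.
\]
Thus $\psi(p;\Omega)-\delta_+$ is the Lagrangian value that the oracle guarantees. Our benchmark is
\begin{equation}\label{bench}
z_\times:=\inf_{p\in C^\circ}\sum_{t=1}^T\psi(p;\Omega_t).
\end{equation}
The objective in \eqref{bench} need not be convex, but its value has a primal meaning.

\begin{lemma}\label{lem:dual}
If $\delta_\times\le\bar d$, then
\[
z_\times=\inf_{\|u\|\le\delta_\times}z_R(u)\ \ge\ (1-\delta_\times/\bar d)\,z_R.
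\]
In particular, $z_\times\ge(1-\delta_\times/\ud)z_R$ if $\delta_\times\le\ud$, and $z_\times=z_R$ if $\delta_\times=0$.
\end{lemma}

\subsection{A Dual Algorithm with Price Levels}
The price is a product $p_t=(d_r/d_y)\,w_t\theta_t$ of a magnitude $w_t\ge0$ and a direction $\theta_t\in\Theta$. The direction is chosen by following the regularized leader:
\begin{equation}\label{direction}
\theta_t\in\arg\max_{\theta\in\Theta}\Big\{\sum_{s<t}\langle\theta,g_s\rangle-\frac{\sqrt t}{\Gamma}\Phi(\theta)\Big\}.
\end{equation}
After the oracle answers, we record
\begin{equation}\label{feedback}
v_t\in\arg\max_{v\in Q}\langle\theta_t,v\rangle,\qquad g_t:=(y_t-v_t)/d_y,\qquad a_t:=\langle\theta_t,g_t\rangle.
\end{equation}
The scalar $a_t\in[-1,1]$ is the excess impact in the current direction, and it drives the magnitude.

Time is divided into \emph{epochs} $\{N,\ldots,2N-1\}$, $N=1,2,4,\ldots$, and each epoch passes through \emph{levels} $k=1,2,\ldots$. At level $k$, the magnitude is exponential in a queue $q$ that accumulates the $a_t$. When $1+w$ reaches $e^k$, the level is \emph{completed} and the queue is emptied. Higher levels react more steeply, so that the violation spent on level $k$ is only about $\sigma\sqrt N/k^2$.

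\begin{algorithm}[tb]
\caption{A Dual Algorithm with Price Levels for Problem \eqref{offline}}\label{alg:main}
\begin{algorithmic}
\State Input: the bounds $d_r,d_y$ and a parameter $\sigma\ge1$
\For{$t=1,2,\ldots$}
\If{$t$ is a power of two}
\State $N\gets t$,\quad $K\gets\lceil\ln(2N)\rceil$,\quad $k\gets1$,\quad $q\gets0$
\State $\lambda_j\gets2+\sigma\sqrt N/j^3$ for $j=1,\ldots,K$
\EndIf
\State Compute $\theta_t$ by \eqref{direction}
\State Set $w_t\gets e^{q/\lambda_k}-1$ if $k\le K$, and $w_t\gets N^2$ otherwise
\State Implement $(r_t,x_t,y_t)\gets O_t(p_t;\Omega_t)$ with $p_t=(d_r/d_y)w_t\theta_t$
\State Compute $v_t,g_t,a_t$ by \eqref{feedback}
\If{$k\le K$}
\State $q\gets[q+a_t]_+$
\State If $q\ge k\lambda_k$, set $k\gets k+1$ and $q\gets0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A time step of Algorithm~\ref{alg:main} is \emph{regular} if $k\le K$ at its start, and \emph{capped} otherwise. Each step uses one oracle call, one linear optimization over $Q$, and one regularized step over $\Theta$. Unlike the algorithm of \cite{CGLW}, it takes the scale bounds $d_r$ and $d_y$ as inputs.

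\section{Primal Performance Analysis}\label{sec:analysis}
\subsection{Guarantees on Long-Term Constraint Violation}
Our first result holds on every sample path and places no restriction on the oracle errors.

\begin{theorem}\label{thm:vio}
For all $\ud,\delta_+,\delta_\times\ge0$ and every arrival order, Algorithm~\ref{alg:main} achieves
\[
\GoalVio\le[\delta_\times-\ud]_+T+(40\sigma+2\Gamma)\,d_y\sqrt T+2d_y\delta_+/d_r.
\]
\end{theorem}

A sharper analysis of the algorithm in \cite{CGLW} could not give this bound.

\begin{example}
Let $\Psi=(-\infty,1]$, and let every $\Omega_t$ consist of $(r,y)=(0,0)$ and $(1,1+\epsilon)$, so that $\ud=1$. The oracle returns the second action if $p\epsilon\le1$ and the first otherwise. Its error is at most $p$, so $\delta_+=0$ and $\delta_\times=\ud$. With the quadratic reference function, the update of \cite{CGLW} is $p_{t+1}=[p_t+\bar\eta t^{-1/2}(y_t-1)]_+$ with $p_1=0$. Take $\epsilon=(2\bar\eta\sqrt T)^{-1/2}$. Then $p_t\le2\bar\eta\epsilon\sqrt T=1/\epsilon$ throughout. The second action is always played, and $\GoalVio=T^{3/4}/\sqrt{2\bar\eta}$.
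\end{example}

The next result shows that, in the worst case over norms, both leading terms of Theorem~\ref{thm:vio} with $\sigma=\Gamma=\sqrt m$ are necessary.

\begin{proposition}\label{prop:vio}
Let $m\ge2$, $T\ge m-1$, $\ud\ge0$ and $\delta_\times>0$, and use the $\ell_1$-norm. There is an instance with identical local sets, slack $\ud$ and $d_y=\ud+4\delta_\times$ with the following property. For every algorithm that implements the answer to one oracle call per step, some $(0,\delta_\times)$-approximate oracles force
\[
\bE[\GoalVio]\ge(\delta_\times-\ud)T+\tfrac14\delta_\times\sqrt{(m-1)T}.
\]
\end{proposition}

\subsection{Reward Performance under Uniform Random Permutation}
Now let $\Omega_t=Z_{\pi(t)}$, where the sets $Z_1,\ldots,Z_T$ are arbitrary and unknown, and $\pi$ is a uniformly random permutation. The values $z_R$ and $z_\times$ do not depend on $\pi$.

\begin{theorem}\label{thm:main}
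Suppose $0\le\delta_\times\le\ud$. Under the uniform random permutation model, Algorithm~\ref{alg:main} achieves
\[
\bE[\Reward]\ge z_\times-\delta_+T-O\big((\sigma+m^2/\sigma^3)\,d_r\sqrt T\big).
\]
In particular, for $\sigma=\Gamma=\sqrt m$ and $\delta_+\le d_r$, in every norm,
\begin{align*}
\bE[\Reward]&\ge(1-\delta_\times/\ud)\,z_R-\delta_+T-O(d_r\sqrt{mT}),\\
\GoalVio&\le44\,d_y\sqrt{mT}.
\end{align*}
\end{theorem}

The choice $\sigma=1$ keeps the violation free of explicit dependence on $m$, as in \cite{CGLW}. The universal constant in the reward bound is large and has not been optimized.

The proof compares two quantities within an epoch whose highest level is $k$. Completing level $k-1$ earns Lagrangian credit of order $\sigma\sqrt Ne^k/k^3$. Since the queue is then emptied, this credit is never returned. On the other side, the price depends on past arrivals, so it may be unfavorable for the sets that remain. A Lipschitz estimate would bound this loss by $e^k\sqrt{mN}$, which is too large. However, $\delta_\times\le\ud$ makes $\psi$ nonnegative, and this reduces the loss to about $\sqrt{mNke^k}$. The credit dominates for large $k$, so no bound on the prices in terms of the slack is needed.

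For packing and covering goals, the benchmark is tight instance by instance once dominated actions are allowed. We state this for $C=-\bR^m_+$; other orthants follow by changing signs.

\begin{proposition}\label{prop:reward}
Let $C=-\bR^m_+$, and let $\|\cdot\|$ be invariant under sign changes of coordinates. Take any instance with $\delta_\times<\ud$ whose rewards are at least $\delta_+$. One can add dominated actions, preserving $z_R$, $z_\times$ and the slack, and choose a $(\delta_+,\delta_\times)$-approximate oracle such that every sequence of oracle answers satisfies
\[
\Reward\le z_\times-\delta_+T+\frac{d_r}{\ud-\delta_\times}\,\GoalVio.
\]
\end{proposition}

This applies even to offline algorithms with unlimited oracle calls. The ratio $1-\delta_\times/\ud$ is also tight. If $\delta_+=0$, $\Psi=(-\infty,\ud]$ and every local set consists of $(r,y)=(0,0)$ and $(1,\ud)$, then $z_R=T$ and $z_\times=(1-\delta_\times/\ud)T$. We do not claim that the $\sqrt{mT}$ term of the reward bound is optimal.

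Because our constants do not depend on the gap, the goal set can be tightened until almost no gap remains.

\begin{corollary}\label{cor:zero}
Let $T$ be known, $\sigma=\Gamma=\sqrt m$, $\delta_+\le d_r$, and $\epsilon:=132\,d_y\sqrt{m/T}\le\ud$. Run on a tightened goal set, Algorithm~\ref{alg:main} achieves $\GoalVio\le[\delta_\times-\ud+\epsilon]_+T$ in every order. If $\delta_\times+\epsilon\le\ud$, it is therefore exactly feasible, and in random order
\[
\bE[\Reward]\ge\Big(1-\frac{\delta_\times+\epsilon}{\ud}\Big)z_R-\delta_+T-O(d_r\sqrt{mT}).
\]
\end{corollary}

Together with Proposition~\ref{prop:vio}, this locates the phase transition of \cite{CGLW}. When $m\ge2$ and $\ud$, $\delta_\times$, $d_y$ are of constant order, the best worst-case violation for large $T$ is $[(\delta_\times-\ud)T+\Theta(\sqrt{mT})]_+$. The unmodified algorithm also retains a reward guarantee without random order.

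\begin{corollary}\label{cor:adv}
If $\delta_\times\le\ud$, then in every arrival order Algorithm~\ref{alg:main} achieves
\[
\Reward\ge\frac{\ud-\delta_\times}{\ud+d_y}\,z_R-\delta_+T-O(\sigma d_r\sqrt T).
\]
\end{corollary}

\begin{remark}
Suppose that $0\in\Psi$, the priced subproblems have nonnegative optimal values, and the oracle has approximation ratio $\alpha\in(0,1]$. The proofs of Theorems~\ref{thm:vio} and~\ref{thm:main} then apply with $\psi:=\alpha L$ and $\delta_+=0$. Indeed, $\alpha L$ is nonnegative, $1$-Lipschitz after rescaling, at most $L$, and a lower bound on the oracle's Lagrangian value. We obtain violation $O(d_y\sqrt{mT})$ and expected reward $\alpha z_R-O(d_r\sqrt{mT})$ for every $\alpha$. The reduction in \cite[Remark 1]{CGLW} requires $(1-\alpha)d_y<\ud$.
\end{remark}

\subsection{Performance under Aggregate Slack}
We finally drop local feasibility (Assumption~\ref{as:reg}.2). In random order, oracle errors up to $\bar d$ can still be absorbed. Suppose $T\ge3$ is known. Keep \eqref{direction} and \eqref{feedback}, and use the magnitudes
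\begin{equation}\label{aggrule}
w_1=\eta,\qquad w_{t+1}=w_t\big(1+\eta(a_t-\epsilon_t)\big),
\end{equation}
where
\[
\eta:=\frac1{10}\sqrt{\frac{\ln T}{T}},\qquad \epsilon_t:=\min\Big\{4,\ 30\sqrt{\frac{m\ln T}{T-t+1}}\Big\}.
\]
Subtracting an allowance inside a multiplicative update is in the spirit of \cite{YLL}.

\begin{theorem}\label{thm:agg}
Drop Assumption~\ref{as:reg}.2. Suppose $\delta_\times\le\bar d$, $\delta_+\le d_r$ and $\Gamma\le\sqrt m$. Under the uniform random permutation model, rule \eqref{aggrule} achieves
\[
\bE[\Reward]\ge z_\times-\delta_+T-2d_r,\qquad \bE[\GoalVio]=O(d_y\sqrt{mT\ln T}).
\]
\end{theorem}

The logarithm, which is absent from Theorem~\ref{thm:main}, cannot be removed here.

\begin{proposition}\label{prop:agg}
Fix $c\in(0,1)$, and let $T$ be a sufficiently large multiple of four. There are two feasible instances with $m=1$, $d_r=1$ and $d_y=2$ such that, in random order, every online algorithm has either $\bE[\Reward]<z^*-T^{1-c}$ on the first or $\bE[\GoalVio]\ge\sqrt{cT\ln T}/25$ on the second. This holds even with full access to the local sets.
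\end{proposition}

\appendix
\section{Some Supporting Inequalities}
In this appendix and in the proofs of Theorems~\ref{thm:vio}--\ref{thm:agg} and Corollary~\ref{cor:adv}, we rescale so that $d_r=d_y=1$. This divides $\delta_+$ by $d_r$, divides $\delta_\times,\ud,\bar d$ by $d_y$, and gives $p_t=w_t\theta_t$. Lipschitz constants refer to $\|\cdot\|_*$.

\begin{lemma}\label{lem:ineq}
Let the directions follow \eqref{direction} and \eqref{feedback}, with any magnitudes $w_t\ge0$. For all $t$ and $p\in C^\circ$:
\begin{enumerate}
\item $|a_t|\le1$ and $\GoalVio\le\sum_{t=1}^Ta_t+2\Gamma\sqrt T$;
\item $r_t-w_ta_t\ge\psi(p_t;\Omega_t)-\delta_+$;
\item $L(\cdot;\Omega_t)$ is $1$-Lipschitz, $L(0;\Omega_t)\in[0,1]$, $T^{-1}\sum_tL(p;\Omega_t)\ge\bar d\|p\|_*$, and $\bar d\le1$;
\item under Assumption~\ref{as:reg}.2, $L(p;\Omega_t)\ge\ud\|p\|_*$ and $w_ta_t\le1+\delta_++[\delta_\times-\ud]_+w_t$.
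\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|g_t\|\le1$, and hence $|a_t|\le1$. Following the regularized leader with nonnegative, $\beta_t$-strongly convex regularizers $\beta_t\Phi$, where $\beta_t$ is nondecreasing, has regret at most $\beta_T\max\Phi+\sum_t\|g_t\|^2/(2\beta_t)$ \cite[Theorem 1]{McM}. For $\beta_t=\sqrt t/\Gamma$, this is at most $2\Gamma\sqrt T$. By the dual formula for distance and $h(\theta)\ge\langle\theta,v_t\rangle$,
\[
\GoalVio=\max_{\theta\in\Theta}\sum_t\big(\langle\theta,y_t\rangle-h(\theta)\big)\le\max_{\theta\in\Theta}\sum_t\langle\theta,g_t\rangle\le\sum_ta_t+2\Gamma\sqrt T.
\]
This proves the first statement. The second follows from Assumption~\ref{as:oracle}, since $w_ta_t=\langle p_t,y_t\rangle-h(p_t)$.

Next, $L(p;\Omega_t)$ is the maximum of $r+\langle p,v-y\rangle$ over $v\in Q$ and $(r,x,y)\in\conv(\Omega_t)$. It is thus $1$-Lipschitz, with $L(0;\Omega_t)\in[0,1]$. If $y+d\,\bB\subseteq\Psi$, then $h(p)-\langle p,y\rangle\ge d\|p\|_*$. Applying this to $T^{-1}\sum_t\tilde y_t$ and to $\tilde y_t$ gives the two lower bounds on $L$. Letting $\|p\|_*\to\infty$ in $C^\circ\neq\{0\}$ shows that $\bar d\le1$. The last inequality follows from the second statement, $r_t\le1$ and $\|p_t\|_*\le w_t$. \qed
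\end{proof}

The next lemma quantifies the credit earned in an epoch, which may be cut short by the horizon.

\begin{lemma}\label{lem:credit}
Suppose $\delta_\times\le\ud$ and $\delta_+\le1$. In the epoch starting at $N$, let $G$ be the sum of $w_ta_t$ over the regular steps, $\bar k$ the highest level of a regular step, and $n_c$ the number of capped steps. With $\gamma_k:=e^k/(12k^3)$,
\[
G-n_c\ \ge\ \sigma\sqrt N(\gamma_{\bar k}-1)-12\,\bar k^3\sqrt N.
\]
\end{lemma}
\begin{proof}
Fix a level $k\le\bar k$ and let $F_k(q):=\lambda_k(e^{q/\lambda_k}-1)-q$. This function is nonnegative on $\bR$, vanishes at $0$, and increases on $\bR_+$. Consider a step at level $k$ that starts with queue $q$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
\[
F_k([q+a_t]_+)\le F_k(q+a_t)\le F_k(q)+w_ta_t+(1+w_t)a_t^2/\lambda_k.
\]
Lemma~\ref{lem:ineq}.4 gives $w_ta_t\le2$, and therefore $w_t|a_t|\le4-w_ta_t$. Consequently $(1+w_t)a_t^2\le5-w_ta_t$.

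Let level $k$ have $n_k$ steps, let $G_k$ be the sum of $w_ta_t$ over them, and let $q_k$ be the final queue before any reset. Summation gives
\[
F_k(q_k)\le(1-1/\lambda_k)G_k+5n_k/\lambda_k.
\]
As $\lambda_k\ge2$ and $F_k\ge0$, we obtain $G_k\ge F_k(q_k)-10n_k/\lambda_k$. Since $\sum_kn_k\le N$ and $\lambda_k\ge\sigma\sqrt N/\bar k^3\ge\sqrt N/\bar k^3$,
\[
G\ge\sum_{k\le\bar k}F_k(q_k)-10\,\bar k^3\sqrt N.
\]
A completed level has $F_k(q_k)\ge\lambda_k(e^k-1-k)\ge\lambda_ke^k/4$. If $n_c>0$, then $\bar k=K$ and this level is completed, so $F_{\bar k}(q_{\bar k})\ge e^K/2\ge N\ge n_c$. If $\bar k\ge2$, then level $\bar k-1$ is completed and contributes at least $\sigma\sqrt N\gamma_{\bar k}$, because $4e<12$. If $\bar k=1$, then $\gamma_{\bar k}-1<0$. The claim follows in all cases. \qed
\end{proof}

We use two bounds for sampling without replacement. Let $X_1,\ldots,X_T$ be numbers with mean $\bar X$, and let $X_S$ be their mean over a uniformly random $n$-subset $S$. For $s\ge0$,
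\begin{align}
\bP\big(\bar X-X_S>b\sqrt{2s/n}\big)&\le e^{-s}&&\text{if all }X_i\in[-b,b],\label{H1}\\
\bP\big(\bar X-X_S>\sqrt{2b\bar Xs/n}\big)&\le e^{-s}&&\text{if all }X_i\in[0,b].\label{H2}
\end{align}
By \cite[Theorem 4]{Hoef}, exponential moments of $X_S$ are at most those for sampling with replacement. Then \eqref{H1} is Hoeffding's inequality. For \eqref{H2}, a single draw satisfies $\bE e^{-\zeta X}\le\exp(-\zeta\bar X+\zeta^2b\bar X/2)$ for $\zeta\ge0$, and Chernoff's method applies.

\begin{lemma}\label{lem:dev}
Let $\psi_1,\ldots,\psi_T$ be $2$-Lipschitz on $C^\circ$, with $0\le\psi_i(p)\le1+\|p\|_*$. Let $\bar\psi$ be their mean, $\psi_S$ their mean over a uniformly random $n$-subset $S$, and $\mu:=\inf_{C^\circ}\bar\psi$. For every integer $k\ge1$, the variable
\[
\Delta:=\sup\big\{[\mu-\psi_S(p)]_+:\ p\in C^\circ,\ \|p\|_*\le e^k\big\}
\]
satisfies $(\bE\Delta^4)^{1/4}=O\big(\sqrt{mke^k/n}\big)$.
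\end{lemma}
\begin{proof}
We use chaining. Put $M:=e^k$ and $D:=\bar\psi-\psi_S$. For $j\ge0$, let $\mN_j$ be a maximal $2^{-j}$-separated subset of $\{p\in C^\circ:\|p\|_*\le M\}$. Comparing volumes gives $|\mN_j|\le(1+2^{j+1}M)^m\le e^{m(k+j+2)}$. Give each $p\in\mN_j$, $j\ge1$, a parent $p^-\in\mN_{j-1}$ within distance $2^{1-j}$.

Fix $s\ge0$ and set $\Lambda_j:=m(k+j+2)+j+1+s$ and $x:=4M\Lambda_0/n$. Apply \eqref{H2} with $b=2M$ and \eqref{H1} with $b=2^{2-j}$. Outside an event of probability at most $\sum_j|\mN_j|e^{-\Lambda_j}\le e^{-s}$,
\begin{align*}
D(p)&\le\sqrt{x\,\bar\psi(p)}&&\text{for all }p\in\mN_0,\\
D(p)-D(p^-)&\le2^{2-j}\sqrt{2\Lambda_j/n}&&\text{for all }p\in\mN_j,\ j\ge1.
\end{align*}
Since $\Lambda_j\le(j+1)\Lambda_0$ and $\sum_{j\ge1}2^{-j}\sqrt{j+1}\le\sqrt3$, the increments along any chain of parents sum to at most $10\sqrt{\Lambda_0/n}\le5\sqrt x$.

Take $p$ in any $\mN_j$, with ancestor $p^0\in\mN_0$, and put $\nu:=\bar\psi(p)-\mu\ge0$. We have $\|p-p^0\|_*\le2$ and $\mu\le\bar\psi(0)\le1$, so $\bar\psi(p^0)\le\nu+5$. Hence
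\[
\mu-\psi_S(p)=-\nu+D(p)\le-\nu+\sqrt{x\nu}+\sqrt{5x}+5\sqrt x\le x/4+7.5\sqrt x.
\]
The nets are dense, so continuity gives $\Delta\le8\sqrt x$ if $x\le1$. If $x>1$, the same bound follows from $\Delta\le\mu\le1$. Finally, $\Lambda_0\le4mk+s$, and therefore
\[
\bP\Big(\Delta>16\sqrt{e^k(4mk+s)/n}\Big)\le e^{-s}\qquad\text{for all }s\ge0.
\]
Integrating this tail proves the lemma. \qed
\end{proof}

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
For $Y\in\bR^m$, the value $\inf_{p\in C^\circ}\{Th(p)-\langle p,Y\rangle\}$ is $0$ if $Y\in T\Psi$ and $-\infty$ otherwise. The resulting Lagrangian of $z_R(u)$ is affine on the compact convex set $\prod_t\conv(\Omega_t)$, and is convex and continuous in $p\in C^\circ$. The minimax theorem \cite{Sion} gives
\[
z_R(u)=\inf_{p\in C^\circ}\Big\{\sum_tL(p;\Omega_t)-T\langle p,u\rangle\Big\}.
\]
Taking the infimum over $\|u\|\le\delta_\times$ proves the identity.

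Let $\rho:=\delta_\times/\bar d$. Mix an optimal solution for $z_R$, with weight $1-\rho$, and the points defining $\bar d$, with weight $\rho$. The average impact $\bar y$ of the mixture satisfies $\bar y+\delta_\times\bB\subseteq\Psi$. The mixture is thus feasible for every $z_R(u)$ with $\|u\|\le\delta_\times$, and its reward is at least $(1-\rho)z_R$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:vio}}
\begin{proof}
Consider the epoch starting at $N$. Within level $k\le K$, the queue starts at zero, changes by at least $a_t$ at each step, and ends at most at $k\lambda_k+1$. So the sum of $a_t$ over the regular steps is at most
\[
\sum_{k=1}^K\Big(2k+1+\frac{\sigma\sqrt N}{k^2}\Big)\le K(K+2)+2\sigma\sqrt N\le10\sigma\sqrt N.
\]
The last inequality uses $N\ge e^{K-1}/2$ and $\sqrt2\,K(K+2)e^{-(K-1)/2}\le8$ for integers $K\ge1$.

At a capped step, Lemma~\ref{lem:ineq}.4 gives $a_t\le(1+\delta_+)/N^2+[\delta_\times-\ud]_+$, and the epoch has at most $N$ such steps. Over the powers of two $N\le T$, we have $\sum\sqrt N\le3.5\sqrt T$ and $\sum1/N\le2$. Hence
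\[
\sum_{t=1}^Ta_t\le[\delta_\times-\ud]_+T+35\sigma\sqrt T+2(1+\delta_+).
\]
Lemma~\ref{lem:ineq}.1 completes the proof. \qed
\end{proof}

\subsection{Proof of Proposition \ref{prop:vio}}
\begin{proof}
Put $n:=m-1$ and $\delta:=\delta_\times$. Write vectors as $y=(y^0,y')\in\bR\times\bR^n$, with unit vectors $e_0,\ldots,e_n$. Let $Q:=\{\ud e_0\}$ and $C:=\{y:y^0\le-\|y'\|_1\}$. Then
\[
\Psi=\{y:y^0+\|y'\|_1\le\ud\},\qquad C^\circ=\{p:p^0\ge\|p'\|_\infty\}.
\]
Every local set consists of the zero-reward actions with $\|y'\|_1\le y^0\le2\delta$. Assumption~\ref{as:reg} holds with $\tilde y_t=0$ and the stated constants. For $p\in C^\circ$, we have $\|p\|_*=p^0$, and the priced subproblem has value $0$.

Let $j_t$ cycle through $1,\ldots,n$, and let $s_t$ be independent uniform signs. At time $t$, the oracle answers the query $p$ with
\[
y=\delta e_0+\frac{\delta s_t}{2}\Big(e_{j_t}-\frac{p^{j_t}}{p^0}\,e_0\Big).
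\]
This action belongs to the local set and has $\langle p,y\rangle=\delta\|p\|_*$, so the oracle is valid.

Let $Y:=\sum_ty_t$. The map $y\mapsto y^0+\|y'\|_1$ is $1$-Lipschitz in the $\ell_1$-norm, so $\GoalVio\ge Y^0+\|Y'\|_1-\ud T$. Since $p_t$ is independent of $s_t$, we have $\bE Y^0=\delta T$. Each coordinate of $Y'$ is $\delta/2$ times a sum of at least $T/(2n)$ independent signs. A sum of $l$ such signs has expected absolute value at least $\sqrt{l/2}$ \cite{Sz}. Hence $\bE\|Y'\|_1\ge\delta\sqrt{nT}/4$. This proves the bound on average over the signs, and therefore for some fixed sign sequence. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $z_\times\le T$ and rewards are nonnegative, we may assume $\delta_+\le1$. Put $\psi_i:=\psi(\cdot;Z_i)$ and $\mu:=z_\times/T$. By Lemma~\ref{lem:ineq} and $\delta_\times\le\ud\le1$, these functions satisfy the hypotheses of Lemma~\ref{lem:dev}, and $\mu\in[0,1]$.

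Let $\mF_{t-1}$ be generated by $\pi(1),\ldots,\pi(t-1)$ and the first $t-1$ oracle answers. The set $S_t:=\{\pi(t),\ldots,\pi(T)\}$ is a uniformly random subset of size $T-t+1$. Given $\mF_{t-1}$, the index $\pi(t)$ is uniform on $S_t$. Let $\Delta_{t,k}$ be the variable of Lemma~\ref{lem:dev} for $S=S_t$. It is nonnegative and nondecreasing in $k$.

Fix the epoch $E$ starting at $N$, and let $I_t$ indicate that step $t$ is regular. Apply Lemma~\ref{lem:ineq}.2 at the regular steps and $\mu-\delta_+-r_t\le1$ at the capped steps. In the notation of Lemma~\ref{lem:credit},
\begin{equation}\label{epoch}
\sum_{t\in E}(\mu-\delta_+-r_t)\le\sum_{t\in E}I_t\big(\mu-\psi_{\pi(t)}(p_t)\big)-(G-n_c).
\end{equation}
The indicator $I_t$, the price $p_t$ and the level $k_t$ of step $t$ are $\mF_{t-1}$-measurable. At a regular step, $\|p_t\|_*\le e^{k_t}$ and $k_t\le\bar k$. Therefore
\[
\bE\big[I_t(\mu-\psi_{\pi(t)}(p_t))\big]=\bE\big[I_t(\mu-\psi_{S_t}(p_t))\big]\le\bE[I_t\Delta_{t,k_t}]\le\bE[\Delta_{t,\bar k}].
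\]
For each fixed $k\ge1$, define
\[
U_k:=\sum_{t\in E}\Delta_{t,k}+12k^3\sqrt N.
\]
Taking expectations in \eqref{epoch} and applying Lemma~\ref{lem:credit} gives
\begin{equation}\label{epoch2}
\bE\sum_{t\in E}(\mu-\delta_+-r_t)\le\sigma\sqrt N+\bE\big[U_{\bar k}-\sigma\gamma_{\bar k}\sqrt N\big].
\end{equation}

The numbers $T-t+1$, $t\in E$, are at most $N$ distinct positive integers. Thus $\sum_{t\in E}(T-t+1)^{-1/2}\le2\sqrt N$. By Minkowski's inequality, Lemma~\ref{lem:dev} and $k^3=O(\sqrt{ke^k})$,
\[
\bE U_k^4=O(m^2k^2e^{2k}N^2).
\]
The level $\bar k$ is random, so we sum over its possible values. For $U\ge0$ and $\beta>0$, we have $U-\beta\le U^4/\beta^3$. Hence
\[
\bE\big[U_{\bar k}-\sigma\gamma_{\bar k}\sqrt N\big]\le\sum_{k\ge1}\frac{\bE U_k^4}{(\sigma\gamma_k\sqrt N)^3}=O\Big(\frac{m^2\sqrt N}{\sigma^3}\sum_{k\ge1}k^{11}e^{-k}\Big)=O\Big(\frac{m^2\sqrt N}{\sigma^3}\Big).
\]
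Substitute this into \eqref{epoch2} and sum over the epochs, using $\sum\sqrt N\le3.5\sqrt T$. This proves the first claim. The remaining claims follow from Lemma~\ref{lem:dual} and Theorem~\ref{thm:vio}. \qed
\end{proof}

\subsection{Proof of Proposition \ref{prop:reward}}
\begin{proof}
The objective in \eqref{bench} is continuous, at least $T(\ud-\delta_\times)\|p\|_*$, and at most $Td_r$ at $p=0$. It therefore has a minimizer $\bar p\ge0$ with $\|\bar p\|_*\le d_r/(\ud-\delta_\times)$. Choose $u$ with $\|u\|\le\delta_\times$ and $\langle\bar p,u\rangle=\delta_\times\|\bar p\|_*$. By sign invariance, we may take $u\ge0$.

For each action $(r,x,y)$, add the copy $(r-\delta_+,x,y+u)$. The copies are dominated, so $L$ is unchanged on $C^\circ$. Thus $z_R$, $z_\times$ and the slack are preserved, while $d_y$ grows by at most $\delta_\times$. Let the oracle return the copy of an exact maximizer over the original set. Its error at $p$ is $\delta_++\langle p,u\rangle\le\delta_++\delta_\times\|p\|_*$.

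Whatever the query, the answer at time $t$ satisfies
\[
r_t-\langle\bar p,y_t\rangle+h(\bar p)\le L(\bar p;\Omega_t)-\delta_+-\delta_\times\|\bar p\|_*.
\]
Sum over $t$ and use $\langle\bar p,\sum_ty_t\rangle-Th(\bar p)\le\|\bar p\|_*\GoalVio$. \qed
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:zero} and \ref{cor:adv}}
\begin{proof}[of Corollary \ref{cor:zero}]
Fix $v_0\in Q$ and define
\[
Q':=\{v:\ v+\epsilon\bB\subseteq\Psi,\ \|v-v_0\|\le2d_y\},\qquad\Psi':=Q'+C.
\]
Then $\Psi'+\epsilon\bB\subseteq\Psi$. Since $\ud\le d_y$ by Lemma~\ref{lem:ineq}.3, we have $\tilde y_t+(\ud-\epsilon)\bB\subseteq Q'$. So our assumptions hold for $\Psi'$ with the same cone, slack $\ud-\epsilon$, and bound $3d_y$. By Theorem~\ref{thm:vio}, the distance from $\sum_ty_t$ to $T\Psi'$ is at most $[\delta_\times-\ud+\epsilon]_+T+\epsilon T$. The violation bound follows.

Now suppose $\rho:=(\delta_\times+\epsilon)/\ud\le1$. Mix an optimal solution for $z_R$ with the points of Assumption~\ref{as:reg}.2, using weights $1-\rho$ and $\rho$. The average impact $\bar y$ satisfies $\bar y+\delta_\times\bB\subseteq Q'$. By Lemma~\ref{lem:dual}, the benchmark \eqref{bench} for $\Psi'$ is at least $(1-\rho)z_R$. Now apply Theorem~\ref{thm:main}. \qed
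\end{proof}

\begin{proof}[of Corollary \ref{cor:adv}]
Again we may assume $\delta_+\le1$. Let $\hat r_t$ be the largest reward in $\Omega_t$. By Lemma~\ref{lem:ineq},
\[
\psi(p;\Omega_t)\ge\hat r_t-(1+\delta_\times)\|p\|_*\quad\text{and}\quad\psi(p;\Omega_t)\ge(\ud-\delta_\times)\|p\|_*.
\]
Combine these with weights $\omega:=(\ud-\delta_\times)/(1+\ud)$ and $1-\omega$ to get $\psi(p;\Omega_t)\ge\omega\hat r_t$. Inequality \eqref{epoch} holds with $\omega\hat r_t$ in place of $\mu$, and the sum on its right side is then nonpositive. Lemma~\ref{lem:credit} bounds the loss in an epoch by
\[
\sigma\sqrt N\,\sup_{k\ge1}(1+12k^3-\gamma_k)=O(\sigma\sqrt N).
\]
Sum over the epochs and use $\sum_t\hat r_t\ge z_R$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:agg}}
\begin{proof}
Keep the notation $\psi_i,\bar\psi,\mu,S_t,\mF_{t-1}$ from above. The $\psi_i$ may now be negative. By Lemma~\ref{lem:ineq}.3, they are still $2$-Lipschitz, and $0\le\mu\le\bar\psi(0)\le1$. Let $\chi_i:=\psi_i-\psi_i(0)$, so that $|\chi_i(p)|\le2\|p\|_*$. Let $D_t$ be the mean of all $\chi_i$ minus their mean over $S_t$. Since $|\eta(a_t-\epsilon_t)|\le1/2$, we have $e^{-T}\le w_t/\eta\le e^T$.

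For integers $|k|\le T$, put $M_k:=\eta e^k$. Let $A_t\in\mF_{t-1}$ be the event that, for all such $k$ and all $p\in C^\circ$ with $\|p\|_*\le M_k$,
\[
D_t(p)\le11M_k\sqrt{m\ln T/(T-t+1)}.
\]
For each $k$, take an $M_k/T$-net of this set of prices, with at most $(3T)^m$ points. Apply \eqref{H1} at each point, with $b=2M_k$ and $s=6m\ln T$. There are at most $3T^2(3T)^m\le T^{3+2m}$ combinations of $t$, $k$ and a net point. As $D_t$ is $4$-Lipschitz and $2\sqrt{12}+4\le11$, all the events $A_t$ hold with probability at least $1-1/T$.

Let $\tau$ be the first $t$ at which $A_t$ fails, with $\tau=T+1$ if there is none. For $t<\tau$, choose $k$ with $w_t\le M_k<ew_t$. Together with the trivial bound $D_t(p_t)\le4w_t$, this gives $D_t(p_t)\le\epsilon_tw_t$.

Define $\xi_t:=r_t-\psi_{\pi(t)}(0)+\bar\psi(0)-\mu$. Then $|\xi_t|\le1$ and $\sum_{t=1}^T\xi_t=\Reward-z_\times$. On the $\mF_{t-1}$-measurable event $\{t<\tau\}$, Lemma~\ref{lem:ineq}.2 and $\bar\psi(p_t)\ge\mu$ yield
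\[
\bE[\xi_t+\delta_+\mid\mF_{t-1}]\ge\bE[w_t(a_t-\epsilon_t)\mid\mF_{t-1}]=\bE[(w_{t+1}-w_t)/w_1\mid\mF_{t-1}].
\]
Summing over $t$,
\begin{equation}\label{aggkey}
\bE\sum_{t<\tau}\xi_t+\delta_+T\ge\bE[w_\tau/w_1]-1.
\end{equation}
The steps $t\ge\tau$ change each of $\bE\sum\xi_t$ and $\bE\sum a_t$ by at most $T\,\bP(\tau\le T)\le1$. Since $w_\tau>0$, inequality \eqref{aggkey} proves the reward bound.

It also gives $\bE[w_\tau/w_1]\le1+2T$. From $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
\[
\ln(w_\tau/w_1)\ge\eta\sum_{t<\tau}(a_t-\epsilon_t)-25\eta^2T.
\]
By Jensen's inequality,
\[
\bE\sum_{t=1}^Ta_t\le1+\sum_{t=1}^T\epsilon_t+25\eta T+\frac{\ln(1+2T)}{\eta}=O(\sqrt{mT\ln T}).
\]
Lemma~\ref{lem:ineq}.1 completes the proof. \qed
\end{proof}

\subsection{Proof of Proposition \ref{prop:agg}}
\begin{proof}
Let $s:=\lfloor\sqrt{cT\ln T}/5\rfloor\le T/8$, $\epsilon:=2s/T$ and $\Psi:=(-\infty,0]$. A local set of type $\xi\in\{-1,1\}$ offers \emph{reject}, with $(r,y)=(0,\xi)$, and \emph{accept}, with $(r,y)=(1,\xi+\epsilon)$.

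Instance A has $T/2-s$ sets of type $1$ and $T/2+s$ of type $-1$. Accepting all of them is feasible, so $z^*=T$, and the regret is the number of rejections. Instance B has $T/2$ sets of each type. It is feasible, and its violation is $\epsilon$ times the number of acceptances.

Consider the first $n:=T/4$ steps. Before any of them, and after any history, instance A has $n_+\ge T/8$ and $n_-\ge T/4$ remaining sets of the two types. After the same history, B has $n_++s$ and $n_--s$. The relative entropy of the next type under B with respect to A is at most the $\chi^2$-divergence $s^2/(n_+n_-)\le32s^2/T^2$. By the chain rule, the relative entropy of the first $n$ types is at most $8s^2/T\le0.32\,c\ln T$.

Let $\beta_A$ and $\beta_B$ be the probabilities of rejecting at a uniformly chosen step among the first $n$. If the expected regret on A is at most $T^{1-c}$, then $\beta_A\le4T^{-c}$. Data processing gives
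\[
0.32\,c\ln T\ge\beta_B\ln(1/\beta_A)-\ln2\ge\beta_B(c\ln T-\ln4)-\ln2.
\]
For large $T$, this forces $\beta_B\le1/2$. The expected violation on B is then at least $\epsilon n/2=s/4\ge\sqrt{cT\ln T}/25$. \qed
\end{proof}

\end{document}
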